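# The Price of Hard Dual Updates in Private Rate-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate constraints restrict how often a classifier makes a given prediction on a group. RaCO-DP (Yaghini et al., 2025) enforces them under differential privacy (DP) by descent-ascent on softened rates, and finds a stationary point in $d$ dimensions from $\tilde O(\sqrt d)$ samples. Real constraints count hard predictions, and a common variant feeds these counts to the dual update. We determine how far the guarantee extends to this variant. If hard and soft rates differ by at most $\zeta$, a soft solution is already a fixed point of the variant, up to either gradient error $O(\sqrt\zeta)$ or constraint error $O(\zeta)$. We show that a gradient error $\alpha$ and a constraint error $\xi$ a constant factor below these levels require $\tilde\Theta(d/(\varepsilon\min\{\alpha,\xi\}))$ samples. The lower bound holds for all $(\varepsilon,\delta)$-DP algorithms and uses two constraints. Its term $d/(\varepsilon\xi)$ remains when the loss and the soft rates are public. The same accuracy also requires exponentially many gradient queries.

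## 1 Introduction

A cap on a group's selection rate, a bound on false positives and a parity requirement all concern how many people receive a decision. These counts are not differentiable, so training methods replace them by sums of predicted probabilities. Yaghini et al. (2025) show that such *soft* rate constraints are cheap to enforce privately. Their algorithm, RaCO-DP, is a private Stochastic Gradient Descent-Ascent (SGDA) that reads the constraint values from a noisy histogram. Its sample complexity grows as $\sqrt d$, and the term due to the histogram does not depend on $d$.

A model that meets the soft constraints can still violate the hard ones. The standard remedy, due to Cotter et al. (2019), keeps soft rates in the primal update and uses hard rates in the dual update, which needs no derivatives. This looks free under DP, since hard and soft histograms have the same sensitivity. Yaghini et al. test this variant, and list among their limitations that their theory does not cover it (their Section 6 and Appendix E.4).

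We show that the missing guarantee is false, for RaCO-DP and for every other private algorithm. Let $\zeta$ bound the difference between hard and soft rates. The soft guarantee transfers to the hard problem with constraint error $2\zeta$, or with an extra gradient error $O(\sqrt\zeta)$. Improving both by a sufficiently large constant raises the sample complexity from order $\sqrt d$ to order $d$. We prove a matching upper bound, up to one logarithm. The published lower bounds we know for stationary points under approximate DP are of order $\sqrt d$.

The proof makes the stationary points of a two-constraint Lagrangian trace out an exponentially large network. Hard predictions describe a flow on this network, and fixed points occur only where the flow is not conserved. Each record holds a noisy copy of one true flow. A private algorithm can succeed only by locating the end of the true flow, which takes $\Omega(d)$ copies.

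## 2 Background

### 2.1 Differential Privacy

A dataset consists of two groups $D_1,D_2$ of $n$ records each. Neighboring datasets differ by replacing one record within its group.

**Definition 2.1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

We use two standard facts (Dwork and Roth, 2014).

- *Group privacy.* For datasets differing in $k$ records, the inequality holds with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.
- *Exponential mechanism.* Suppose a score on a finite set $S$ changes by at most $\Delta$ between neighbors. Then an $(\varepsilon,0)$-DP algorithm returns, with probability $0.9$, an element within $(2\Delta/\varepsilon)\ln(10|S|)$ of the minimum score.

### 2.2 Soft and Hard Rates

Each record $x$ has a loss $\ell(\theta;x)\ge0$ with $\ell(0;x)\le1$, and a score $h(\theta;x)\in\mathbb R$. Both are $1$-Lipschitz and $1$-smooth in $\theta\in\mathbb R^d$. Write $\ell(\theta)$ for the average loss and $\sigma$ for the logistic function. The soft and hard rates of group $j$ are

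$$\Gamma_j(\theta)=\frac1n\sum_{x\in D_j}\sigma(h(\theta;x)),\qquad \Gamma^{\rm hard}_j(\theta)=\frac1n\sum_{x\in D_j}\mathbb 1[h(\theta;x)>0].$$

We constrain each group's rate to be at most $\gamma$.

### 2.3 The Lagrangian and the Guarantee of RaCO-DP

Let $\Lambda=[0,1]^2$, and define

$$\mathcal L(\theta,\lambda)=\ell(\theta)+\sum_j\lambda_j(\Gamma_j(\theta)-\gamma),\qquad \Phi(\theta)=\max_{\lambda\in\Lambda}\mathcal L(\theta,\lambda).$$

Each $\mathcal L(\cdot,\lambda)$ is $2$-smooth. The subgradients of $\Phi$ at $\theta$ are the vectors $\nabla_\theta\mathcal L(\theta,\lambda)$ with $\lambda$ a maximizer.

Call $\theta$ *$\alpha$-stationary* if some point within distance $\alpha$ has a subgradient of norm at most $\alpha$. Yaghini et al. (2025, Theorem 5.2) show that RaCO-DP without clipping has an $\alpha$-stationary iterate once

$$n=\tilde O\Big(\frac{\sqrt d}{\varepsilon\alpha^3}+\frac1{\varepsilon\alpha^4}\Big).\tag{1}$$

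Their proof bounds an average over iterates, so a random iterate works with constant probability.

## 3 Private Learning with Hard Dual Updates

**Fixed points.** For $y\in\mathbb R^2$, let

$$\mathrm{res}(\lambda,y)=\max_{\lambda'\in\Lambda}\langle\lambda'-\lambda,y\rangle=\sum_j\big((1-\lambda_j)y_j^++\lambda_jy_j^-\big).$$

This vanishes exactly when a projected ascent step along $y$ leaves $\lambda$ unchanged. It charges for a violated constraint whose multiplier could still grow, and for a slack constraint that is still penalized. It is positively homogeneous in $y$, and $1$-Lipschitz in $y$ for the $\ell_1$ norm.

**Definition 3.1.** A point $\theta$ is *$(\alpha,\xi)$-hard-stationary* if there are $\theta'$ and $\lambda\in\Lambda$ with

$$\|\theta-\theta'\|\le\alpha,\qquad\|\nabla_\theta\mathcal L(\theta',\lambda)\|\le\alpha,\qquad\mathrm{res}\big(\lambda,\Gamma^{\rm hard}(\theta')-\gamma\big)\le\xi.$$

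These are the approximate fixed points of SGDA with hard dual updates. Replacing $\Gamma^{\rm hard}$ by $\Gamma$ and setting $\xi=0$ recovers $\alpha$-stationarity.

**Regular datasets.** Fixed points need not exist if many predictions flip at once, or if the iterates can drift to infinity. We exclude both.

**Definition 3.2.** A dataset is *$\zeta$-regular* if:

- (R1) $|\Gamma^{\rm hard}_j-\Gamma_j|\le\zeta$ everywhere, for $j=1,2$;
- (R2) each $\Gamma^{\rm hard}_j$ is everywhere within $50/n$ of a $1$-Lipschitz function $\tilde\Gamma_j$;
- (R3) $\langle\nabla_\theta\mathcal L(\theta,\lambda),\theta\rangle\ge0$ whenever $\|\theta\|=1$ and $\lambda\in\Lambda$.

**Objective.** Every regular dataset has a $(0,100/n)$-hard-stationary point (Theorem 5.2). We ask how large $n$ must be to find an $(\alpha,\xi)$-hard-stationary point privately.

## 4 A Hard Instance with Two Constraints

The construction has three components:

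1. **An embedding** turns a network into a potential, and a flow into a planar vector field (Section 4.1).
2. **A dataset** has the potential as its loss and the field as its hard rates (Section 4.2).
3. **A distribution over flows** hides the solution (Section 4.3).

All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. Let $m=d-4$.

### 4.1 Embedding a Flow

A *network* is a bipartite graph with left and right vertices, at most $e^{m/40000}$ in total. Its edges are properly colored with $0,1,2,3$, and $k(e)$ is the color of $e$. One left vertex $o$, the *source*, has a single edge, of color $0$.

A *flow* $f$ assigns a value in $\{-1,0,1\}$ to each edge, with value $1$ on the source edge. A *defect* is a vertex $a\ne o$ with $\sum_{e\ni a}f_e\ne0$.

Give each vertex a unit vector $u_a\in\mathbb R^m$, with $|\langle u_a,u_{a'}\rangle|\le0.01$ for $a\ne a'$. Normalized random sign vectors achieve this with positive probability, by Hoeffding's inequality and a union bound.

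Fix a smooth step $\varphi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\varphi'>0$ on $(0,1)$ and $\varphi(\frac12)=\frac12$. Our functions take arguments $(t,v)\in\mathbb R^2\times\mathbb R^m$. We describe them in the coordinates

$$p=20\,(t_1+t_2-1,\ t_2-t_1),$$

in which $\Lambda$ becomes the diamond $\Diamond=\{|p_1|+|p_2|\le20\}$.

*Lane $k$* is the strip $|p_2-2k|\le\frac12$. The function $\varphi_k(p_2)=\varphi(p_2-2k+\frac12)$ rises from $0$ to $1$ across it. Fix a smooth partition of unity $\pi_0(p_2),\dots,\pi_3(p_2)$ with $\pi_k=1$ on lane $k$, whose derivatives vanish outside $[0,6]$.

**The potential.** For an edge $e$ with left end $a$ and right end $a'$, let

$$u_e(p_1)=(1-\varphi(p_1))\,u_a+\varphi(p_1)\,u_{a'}.$$

Let $U_k(p_1)$ consist of $u_e(p_1)$ for the edges of color $k$, and $u_a$ for the vertices with no edge of color $k$. This set contains every left $u_a$ when $p_1\le0$, and every right $u_a$ when $p_1\ge1$. Its points have squared norm at least $0.495$ and pairwise inner products at most $0.01$, so they are more than $0.9$ apart.

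Let $B(v)=M(1-\varphi(100\|v\|^2))$, which vanishes for $\|v\|\ge0.1$. Choose $M$ so that $\|\nabla B\|\ge2$ for $0.02\le\|v\|\le0.05$. Define

$$F(t,v)=\sqrt{1+\|v-u_o\|^2}+M-\varphi(p_1+3)\sum_{k}\pi_k(p_2)\sum_{u\in U_k(p_1)}B(v-u).$$

Then $F\ge0$. Moving $p$ along lane $k$ carries a well of $F$ along each edge of color $k$.

**The field.** Let $W(y)=(-\cos2\pi y,\ \sin2\pi y)$ and $\omega(p_1)=\varphi(p_1+2)\varphi(3-p_1)$. For a vertex $a$, put $\Theta_a=\sum_{e\ni a}f_e\varphi_{k(e)}(p_2)$ and

$$g_a(p)=\begin{cases}W(\Theta_a)&\text{if }a=o,\\ \omega W(\Theta_a)+(1-\omega)W(0)&\text{if $a$ is a defect},\\ W(\omega\Theta_a)&\text{otherwise.}\end{cases}$$

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|v\|\le0.02$ and to $0$ for $\|v\|\ge0.05$. For $-1\le p_1\le2$, set

$$g=W(0)+\sum_e\chi(v-u_e(p_1))\big[W(f_e\varphi_{k(e)}(p_2))-W(0)\big].\tag{2}$$

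For $p_1\le0$ (summing over left vertices) and for $p_1\ge1$ (summing over right vertices), set

$$g=W(0)+\sum_a\chi(v-u_a)\big[g_a(p)-W(0)\big].\tag{3}$$

Finally, let $G_f(t,v)=\frac12(g_1-g_2,\ g_1+g_2)$.

In the well of edge $e$, the vector $g$ makes $f_e$ turns as $p$ crosses the lane. Where the flow is conserved these turns cancel, so they can be undone without passing through zero.

**Lemma 4.1.** *Formulas (2) and (3) agree where both apply, and $G_f$ takes values in $[-1,1]^2$. For a constant $c_0\in(0,0.01]$, the following hold.*

*(a) $F(0)$ and the first and second derivatives of $F$ and $G_f$ are $O(1)$. So are the derivatives of $G_f$ and of $F-\sqrt{1+\|v-u_o\|^2}$ at $(t,v)$ along the vector $(t,v)$.*

*(b) Each point $(t,v)$ has a set $\mathcal E(t,v)$ of at most four edges such that, on the open ball of radius $c_0$ around it, $G_f$ depends on $f$ only through these edges.*

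*(c) If $\lambda\in\Lambda$, $\|\nabla_vF(\lambda,v)\|\le c_0$ and $\mathrm{res}(\lambda,G_f(\lambda,v))\le c_0$, then $\|v-u_a\|<0.05$ for a defect $a$ of $f$.*

The proof is in Appendix A.

### 4.2 Turning Flows into Records

Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, $\psi(y)=y$ on $[-2,2]$, and $\psi(y)=3$ for large $y$. Let $\Psi(y)=\int_0^y\psi$. Write $\theta=\rho w$ with $w=(t,z,v)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^m$. For a field $G$, define

$$E[G](w)=\kappa F(t,v)+\sum_j\Psi(t_j)+\sum_j\Psi\big(z_j-G_j(t,v)\big).$$

The small constants $\kappa,c_1,c_2,c_3$ are chosen in this order. Let $s_0=\lfloor c_3\zeta n\rfloor$, and take flows $f_1,\dots,f_N$ with $1\le N\le s_0$. There are two variants.

- **Histogram variant.** Set $\rho=c_1\sqrt\zeta$, $b=c_2\rho^2$, $s=N$ and $Y_i=G_{f_i}(t,v)$. Every record has loss $bE[0]$.
- **Loss variant.** Set $\rho=c_1$, $b=c_2\rho^2N/(2n)$, $s=s_0$ and $Y_i=(\psi(z_1),\psi(z_2))$. For $i\le N$, record $i$ of group 1 has loss $c_2\rho^2E[G_{f_i}]$. All other records have loss $0$.

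Let $\beta_i=-3+6(i-\frac12)/s$. The scores in group $j$ are defined by the following table.

| Records | $\sigma(h(\theta;x))$ |
|---|---|
| $\lfloor n/2\rfloor$ records | $\frac34-\frac{n}{\lfloor n/2\rfloor}\,b\,\psi(t_j)$ |
| one for each $i\le s$ | $\frac12+b\,(Y_{i,j}-\beta_i)$ |
| one more for each $i\le s$ | $\frac14-b\,(Y_{i,j}-\beta_i)$ |
| all remaining records | $\frac14$ |

Set $\gamma=(\lfloor n/2\rfloor+s/2)/n$. The terms in $Y$ cancel in the soft rate, and only the second row can change its hard prediction. Hence

$$\Gamma_j=\text{const}-b\,\psi(t_j),\qquad\Gamma^{\rm hard}_j-\gamma=\frac1n\Big(\sum_{i\le s}\mathbb 1[Y_{i,j}>\beta_i]-\frac s2\Big).\tag{4}$$

Each flow $f_i$ affects at most four records. In the histogram variant, neither the loss nor the soft rates depend on the flows.

**Lemma 4.2.** *For suitable constants and all $\zeta\le1$, both variants meet the assumptions of Section 2.2 and are $\zeta$-regular. Moreover, let $\eta=\kappa^2$ and $s\ge1/\eta$, and suppose that:*

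- *$\theta=\rho(t,z,v)$ is $(\eta b/\rho,\ \eta s/n)$-hard-stationary;*
- *all but an $\eta$ fraction of the $f_i$ agree on $\mathcal E(t,v)$ with a flow $f$.*

*Then $\|v-u_a\|<0.1$ for a defect $a$ of $f$.*

The proof is in Appendix B.

### 4.3 Hiding the Defect

**Lemma 4.3.** *For each $q\in(0,1)$ there is $c_4>0$ such that the following holds for all large $d$. There is a fixed network, a random flow $f^*$ with exactly one defect, and a jointly random distribution $\mathcal P$ over flows, such that:*

*(a) for every realization of $(f^*,\mathcal P)$ and every edge $e$, $\Pr_{f\sim\mathcal P}[f_e\ne f^*_e]\le2q$;*

*(b) given $K\le c_4d$ independent draws from $\mathcal P$, no procedure names the defect of $f^*$ with probability above $0.1$.*

The true flow follows one track through a long sequence of switches. Each draw adds a sparse random set of decoy tracks, and conceals a switch whenever both of its tracks are present. With few draws, many decoys appear in all of them, and the true track is lost among these. The proof is in Appendix C.

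## 5 Sample and Query Complexity Analysis

Our main result is the following lower bound.

**Theorem 5.1.** *There is a constant $c>0$ with the following property. Let $\varepsilon,\zeta\in(0,1]$, $\delta\le c\varepsilon$, $d\ge1/c$ and $n\ge1/(c\zeta)$. Suppose that*

$$\alpha\le c\sqrt\zeta,\qquad\xi\le c\zeta,\qquad\min\{\alpha,\xi\}\le\frac{c\,d}{n\varepsilon}.$$

*Then there is a family of $\zeta$-regular datasets such that every $(\varepsilon,\delta)$-DP algorithm, on some dataset in the family, returns an $(\alpha,\xi)$-hard-stationary point with probability at most $0.2$. If $\xi\le cd/(n\varepsilon)$, all datasets in the family have the same loss and the same soft rates.*

None of the three conditions on $\alpha$ and $\xi$ can be dropped.

**Theorem 5.2.** *Let $\varepsilon\le1$ and $\zeta\ge50/n$. On every $\zeta$-regular dataset:*

*(a) each $\alpha$-stationary point is both $(\alpha,2\zeta)$-hard-stationary and $(4\alpha+8\sqrt\zeta,\ 100/n)$-hard-stationary;*

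*(b) a $(0,100/n)$-hard-stationary point exists;*

*(c) an $(\varepsilon,0)$-DP algorithm returns, with probability $0.9$, an $(\alpha,\alpha)$-hard-stationary point with $\alpha=O\big(\frac d{n\varepsilon}\log(2+\frac{n\varepsilon}d)\big)$.*

The algorithm in (c) takes exponential time, and this is unavoidable for gradient methods. A *query* at $\theta$ returns the values and gradients of $\ell(\cdot;x)$ and $h(\cdot;x)$ for every record.

**Theorem 5.3.** *There is a constant $c>0$ such that the following holds for $\zeta\le1$, $d\ge1/c$ and $n\ge1/(c\zeta)$. For every randomized algorithm making at most $e^{cd}$ queries, there is a $\zeta$-regular dataset on which, with probability at least $0.9$, neither its output nor any queried point is $(c\sqrt\zeta,c\zeta)$-hard-stationary.*

The three theorems are proved in Appendix D. In the range of Theorem 5.1, and for $\xi\ge100/n$, they give the following picture.

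| Target accuracy | Samples per group | Queries |
|---|---|---|
| $\alpha\ge16\sqrt\zeta$ or $\xi\ge2\zeta$ | at most (1), by RaCO-DP | polynomial |
| $\alpha\le c\sqrt\zeta$ and $\xi\le c\zeta$ | $\tilde\Theta\big(d/(\varepsilon\min\{\alpha,\xi\})\big)$ | $e^{\Omega(d)}$ |

**Remark 1.** The last sentence of Theorem 5.1 needs two constraints. With one constraint and public $\ell$ and $\Gamma$, one can privately reach $\alpha=0$ and $\xi=\tilde O(\sqrt d/(n\varepsilon))$. See Appendix D.4.

**Limitations.** Our instances satisfy the assumptions of the convergence theorem of Yaghini et al., but they are worst-case constructions with large constants. They do not predict how hard dual updates behave for logistic regression on benchmark data. The results concern a single output model, so they do not rule out guarantees for mixtures of models.

## 6 Related Work

Cotter et al. (2019) introduced the use of surrogates for the primal player alone. They avoid computing a fixed point, and instead obtain a stochastic classifier from a correlated equilibrium. They motivate this by the hardness of general non-zero-sum games, but prove no lower bound for their own game.

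For private stationary points of smooth losses, Arora et al. (2023) prove a lower bound of order $\sqrt d/(n\varepsilon)$, and Lowy et al. (2024) an upper bound of $\tilde O(d^{2/3}/(n\varepsilon))$. Hard dual updates are therefore polynomially more costly than unconstrained nonconvex optimization. Approximate-DP lower bounds for minimax stationarity (Zhang et al., 2025) and for fair optimization (Alabi, 2019) also grow as the square root of the dimension. Linear bounds are known for global tasks such as selection (Steinke and Ullman, 2017) and nonconvex risk minimization (Ganesh et al., 2023). They do not apply to a local condition such as Definition 3.1.

Hiding a long path in a vector field is due to Hirsch et al. (1989), and placing its vertices at codewords is due to Rubinstein (2016). Bernasconi et al. (2026) prove exponential query bounds for nonconvex-nonconcave min-max problems. In our setting the second player has only two variables and a linear payoff.

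Our privacy argument uses the principle that DP implies generalization (Dwork et al., 2015), with records replicated as in Bassily et al. (2014). The variance calculation in Appendix C is the standard one for repeated averaging (Chatterjee et al., 2022).

## 7 Conclusion

The guarantee of RaCO-DP extends to hard dual updates only down to the accuracy that soft updates already provide. Beyond it, the sample complexity is linear in the dimension and the query complexity is exponential. Equal sensitivity of the hard and soft histograms thus does not mean equal privacy cost. It would be useful to identify model classes for which hard dual updates keep the $\sqrt d$ rate.

## References

- D. Alabi. The cost of a reductions approach to private fair optimization. arXiv:1906.09613, 2019.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
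- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- F. Browder. On continuity of fixed points under deformations of continuous mappings. Summa Brasiliensis Mathematicae, 1960.
- S. Chatterjee, P. Diaconis, A. Sly, L. Zhang. A phase transition for repeated averages. Annals of Probability, 2022.
- A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. ALT, 2019.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- A. Ganesh, A. Thakurta, J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. COLT, 2023.
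- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity, 1989.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. arXiv:2402.11173, 2024.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
- M. Yaghini, T. Cebere, M. Menart, A. Bellet, N. Papernot. Private rate-constrained optimization with applications to fair learning. arXiv:2505.22703, 2025.
- R. Zhang et al. Improved rates of differentially private nonconvex-strongly-concave minimax optimization. arXiv:2503.18317, 2025.

## A Analysis of the Embedding

*Proof of Lemma 4.1.* For $p_1\in[-1,0]\cup[1,2]$, we have $\omega=1$ and $g_a=W(\Theta_a)$, and each $u_e(p_1)$ is the vector of the corresponding endpoint. The edges at $a$ have distinct colors, at most one $\varphi_k(p_2)$ is not an integer, and $W$ has period $1$. Therefore

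$$\sum_{e\ni a}\big[W(f_e\varphi_{k(e)})-W(0)\big]=W(\Theta_a)-W(0),$$

so (2) and (3) agree. Lanes are disjoint and each $U_k$ is separated, so at most one term of either sum is nonzero. Thus $g$ is a convex combination of unit vectors, and $G_f\in[-1,1]^2$.

**(a)** Near any point, only $O(1)$ terms of $F$ and $g$ are nonzero, and each has bounded first and second derivatives. Also $F(0)\le\sqrt2+M$.

For $g$ and for $F-\sqrt{1+\|v-u_o\|^2}$, the derivative in $p_1$ vanishes unless $|p_1|\le3$. The derivative in $p_2$ vanishes unless $|p_2|\le7$, and the derivative in $v$ vanishes unless $\|v\|\le2$. In these coordinates the direction $(t,v)$ is $(p_1+20,p_2,v)$, which proves the second claim.

**(b)** Let $\mathcal E(t,v)$ be the set of edges with $\|v-u_e(p_1)\|<0.1$. It has at most one edge of each color. At a point $(t',v')$, formulas (2) and (3) use only edges with $\|v'-u_e(p_1')\|<0.05$. Since $u_e$ is $O(1)$-Lipschitz, these edges lie in $\mathcal E(t,v)$ whenever the two points are within a small enough constant.

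**(c)** Let $p\in\Diamond$ correspond to $\lambda$, and suppose no defect has $\|v-u_a\|<0.05$. Let $Q=[-2,3]\times[-\frac12,\frac{13}2]$. We first show that one of the following holds:

1. $g=(-1,0)$ and $p_1\ge-3$;
2. $\|g\|=1$ and $p\in Q$;
3. $g=W(\varphi_0(p_2))$ and $p_1\le0$.

If $p_1\le-3$, then $\nabla_vF=(v-u_o)/\sqrt{1+\|v-u_o\|^2}$. This has norm at most $0.01$, so $\|v-u_o\|\le0.02$ and case 3 holds.

Now let $p_1>-3$. If $g=W(0)$, case 1 holds. Otherwise exactly one term is nonzero, where we use (2) for $0<p_1<1$ and (3) elsewhere. Its center $u$ satisfies $\|v-u\|<0.05$.

- *The term belongs to the source.* Both terms of $\nabla_vF$ are nonnegative multiples of $v-u_o$. As above, $\|v-u_o\|\le0.02$, and case 3 holds.
- *The term belongs to an edge $e$.* Then $p$ lies in lane $k(e)$, so $p\in Q$ and $\pi_{k(e)}=1$.
- *The term belongs to a vertex $a\ne o$.* Since $a$ is not a defect, $\omega\Theta_a$ vanishes outside $Q$, so $p\in Q$. Also, $u_a$ lies in every $U_k(p_1)$.

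In the last two situations $\varphi(p_1+3)=1$, so $\nabla_vF$ differs from $-\nabla B(v-u)$ by a vector of norm at most $1$. If $\|v-u\|\ge0.02$, this would give $\|\nabla_vF\|\ge1$. Hence $\chi(v-u)=1$, and case 2 holds.

It remains to bound the residual from below. By the definitions of $p$ and $G_f$,

$$40\,\mathrm{res}(\lambda,G_f)=\max_{p'\in\Diamond}\langle g,p'-p\rangle.$$

In case 1, the choice $p'=(-20,0)$ gives at least $17$. In case 2, the choice $p'=p+g$ gives $1$. In case 3, the maximum is a fixed continuous function of $p$ on the compact set $\Diamond\cap\{p_1\le0\}$, and it is positive everywhere:

- If $p_2=0$, then $g=(1,0)$. Take $p'=(20,0)$.
- If $0<|p_2|<\frac12$, then $g_2p_2<0$. Take $p'=(p_1,0)$.
- If $|p_2|\ge\frac12$, then $g=(-1,0)$ and $p_1>-20$. Take $p'=(-20,0)$.

The residual therefore exceeds a positive absolute constant, a contradiction for small $c_0$. ∎

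## B Analysis of the Datasets

*Proof of Lemma 4.2.* Write $E_i=E[0]$ in the histogram variant and $E_i=E[G_{f_i}]$ in the loss variant. By (4), in both variants

$$\frac\rho b\nabla_\theta\mathcal L=\frac1N\sum_{i\le N}\nabla_w\Big(E_i-\sum_j\lambda_j\psi(t_j)\Big).\tag{5}$$

**Location of solutions.** In this part, the implied constants do not depend on $\kappa,c_1,c_2,c_3\le1$. Let $\theta'=\rho(t',z',v')$ and $\lambda$ witness Definition 3.1. Since $b\le\rho^2$, the points $\theta/\rho$ and $\theta'/\rho$ are within $\eta$ of each other. We take $\eta<c_0$.

By Lemma 4.1(b), all but an $\eta$ fraction of the $G_{f_i}$ equal $G_f$ near $(t',v')$. So replacing every $f_i$ by $f$ changes both (5) and $\frac{6n}s(\Gamma^{\rm hard}-\gamma)$ by $O(\eta)$ at $\theta'$. After this replacement all $Y_i$ equal one vector $Y\in[-3,3]^2$, and

$$\Big|\sum_{i\le s}\mathbb 1[Y_j>\beta_i]-\frac s2-\frac{sY_j}6\Big|\le\frac12.$$

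Since $s\ge1/\eta$, we get $\mathrm{res}(\lambda,Y)=O(\eta)$. The vector (5) also has norm $O(\eta)$.

In the histogram variant, $Y=G_f(t',v')$. In the loss variant, the $z$-components of (5) give $|\psi(z_j'-G_{f,j})|=O(\eta)$. Then $Y=G_f(t',v')+O(\eta)$, and the last sum in $E[G_f]$ contributes $O(\eta)$ to the other components. In both variants we obtain

$$\|\nabla_vF(t',v')\|=O(\eta/\kappa),\qquad|\psi(t_j')-\lambda_j\psi'(t_j')|=O(\kappa),\qquad\mathrm{res}(\lambda,G_f(t',v'))=O(\eta).$$

For small $\kappa$, the middle bound gives $|\psi(t_j')|<2$. Hence $|t_j'|<2$ and $t_j'=\lambda_j+O(\kappa)$. By Lemma 4.1(a), both $\|\nabla_vF(\lambda,v')\|$ and $\mathrm{res}(\lambda,G_f(\lambda,v'))$ are $O(\kappa)$. Fix $\kappa$ so that they are at most $c_0$. Lemma 4.1(c) then gives a defect with $\|v-u_a\|<0.05+\eta<0.1$.

**Condition (R3).** We have $\psi(y-y')\,y\ge2|y|-O(1)$ for $|y'|\le1$, and $|y\psi'(y)|=O(1)$. Together with Lemma 4.1(a), this shows that each summand of (5) has inner product with $w$ at least

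$$\kappa\|v\|+2\|t\|+2\|z\|-O(1).$$

Choose $c_1$ so that this is nonnegative for $\|w\|\ge1/c_1$. As $\rho\le c_1$, (R3) follows.

**Assumptions of Section 2.2.** Every loss and every table entry has first and second $\theta$-derivatives of size $O(c_2)$. The losses are nonnegative, and are $O(c_2)$ at the origin. For small $c_2$ the entries lie in $[\frac18,\frac78]$, where $\sigma^{-1}$ has bounded derivatives. All the assumptions therefore hold for small $c_2$.

**Condition (R1).** The constant in (4) is $\frac14+\frac{\lfloor n/2\rfloor}{2n}+\frac s{4n}$, which is within $\frac s{4n}$ of $\gamma$. The hard rate is within $\frac s{2n}$ of $\gamma$. So the two rates differ by at most $s/n+3b\le(c_3+3c_2)\zeta\le\zeta$.

**Condition (R2).** Define $\tilde\Gamma_j$ by replacing each indicator in (4) with a linear ramp over $[\beta_i-3/s,\ \beta_i+3/s]$. These intervals have disjoint interiors.

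By Lemma 4.1(b), near any point the indices $i$ split into at most $3^4=81$ classes with the same function $Y_i$. Within one class, the sum of the ramps is $(s/6)$-Lipschitz in $Y_{i,j}$, and is within $\frac12$ of the sum of the indicators. Hence $|\tilde\Gamma_j-\Gamma^{\rm hard}_j|\le50/n$. The Lipschitz constant of $\tilde\Gamma_j$ is $O(s/(n\rho))=O(c_3/c_1)$, which is at most $1$ for small $c_3$. ∎

## C Analysis of the Decoy Flows

*Proof of Lemma 4.3.* Let $R=\lfloor e^{m/200000}\rfloor$ and $T=R^3$. Draw independent uniform two-element subsets $S_1,\dots,S_T$ of $[R]$.

**The network.** The vertices are $o$ and the pairs $(l,i)$ with $0\le l\le T$ and $i\in[R]$, at most $R^5$ in all. Even layers are on the right, and $o$ is joined to $(0,1)$. Step $l$ joins layer $l-1$ to layer $l$ by a straight edge at every position, and by two crossing edges between the positions in $S_l$. Straight and crossing edges get colors $2,3$ at odd steps and $0,1$ at even steps.

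**The flows.** Let $\tau_l$ be the identity or the transposition of $S_l$, according to independent fair bits. For $A\subseteq[R]$ containing $1$, put $A_0=A$ and $A_l=\tau_l(A_{l-1})$.

At step $l$, the flow $f^A$ uses one edge from each $i\in A_{l-1}$. This is the straight edge if $S_l\subseteq A_{l-1}$, and the edge to $\tau_l(i)$ otherwise. Used edges have value $(-1)^l$, the source edge has value $1$, and all other edges have value $0$.

Let $f^*=f^{\{1\}}$. Its only defect is $(T,X_T)$, where $X_l=\tau_l\cdots\tau_1(1)$. Given the bits, $\mathcal P$ is the law of $f^A$, where $A$ contains $1$ and contains each other element independently with probability $q$.

**(a)** Given the bits, the value of $f^A$ on an edge depends on whether at most two specified elements belong to $A$. It equals the value of $f^*$ unless one of them, other than $1$, is in $A$. This has probability at most $2q$.

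**(b)** Let $A^1,\dots,A^K$ generate the draws, and let $I$ be their intersection. Call step $l$ *concealed* if $S_l\subseteq I_{l-1}$. Reveal the sets $A^1,\dots,A^K$ and the bits of all steps that are not concealed.

At a concealed step, every draw uses straight edges, and none of the sets changes. By induction on $l$, the revealed information determines which steps are concealed, and determines all $K$ flows. Conditional on it, the concealed bits are independent and fair.

Let $P_l$ be the conditional law of $X_l$, which is supported on $I_l$. A revealed step permutes its entries, and a concealed step averages the two entries in $S_l$. In particular, $P_l$ depends only on $I$ and the first $l$ steps.

Put $V_l=\|P_l\|^2-1/|I|\ge0$. Averaging entries $i$ and $i'$ lowers $V_{l-1}$ by $\frac12(P_{l-1}(i)-P_{l-1}(i'))^2$. These decrements sum to $\frac12|I|V_{l-1}$ over the pairs in $I_{l-1}$. Taking the expectation over $S_l$,

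$$\mathbb E[V_l\mid\text{past}]=\Big(1-\frac{|I|}{R(R-1)}\Big)V_{l-1}\le(1-R^{-2})V_{l-1}.$$

Hence $\mathbb EV_T\le e^{-R}$. Since $|I|=1+\mathrm{Bin}(R-1,q^K)$, we also have $\mathbb E[1/|I|]\le1/(Rq^K)$. Choose $c_4$ so that $q^K\ge R^{-1/2}$. The best guess then succeeds with probability at most

$$\mathbb E\max_iP_T(i)\le\sqrt{\mathbb E\|P_T\|^2}\le\sqrt{R^{-1/2}+e^{-R}}\le0.1$$

for large $d$. This is an average over $S_1,\dots,S_T$, so some fixed choice of them satisfies the same bound. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Apply Lemma 4.3 with $q=\eta/(160e^4)$. Set

$$r=\min\{\lfloor1/\varepsilon\rfloor,s_0\},\qquad K=\min\{\lfloor c_4d\rfloor,\lfloor s_0/r\rfloor\},\qquad N=Kr.$$

Then $N\le s_0$, and

$$N\ge\min\{s_0/2,\ \lfloor c_4d\rfloor\lfloor1/\varepsilon\rfloor\}=\Omega(\min\{\zeta n,\ d/\varepsilon\}).$$

In particular, $N\ge1/\eta$ for small $c$. Draw $f^1,\dots,f^K$ from $\mathcal P$, repeat each $r$ times, and build a dataset from these $N$ flows as follows.

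- If $\xi\le cd/(n\varepsilon)$, use the histogram variant. It has $b/\rho=\Omega(\sqrt\zeta)$ and $s/n=\Omega(\min\{\zeta,d/(n\varepsilon)\})$.
- Otherwise $\alpha\le cd/(n\varepsilon)<\xi\le c\zeta$. Use the loss variant, which then has $b/\rho=\Omega(d/(n\varepsilon))$ and $s/n=\Omega(\zeta)$.

In either case, $\alpha\le\eta b/\rho$ and $\xi\le\eta s/n$ for small $c$.

Let $\hat\theta=\rho(t,z,v)$ be the output. Call $f^i$ *bad* if it differs from $f^*$ on $\mathcal E(t,v)$. Condition on $(f^*,\mathcal P)$, and consider running the algorithm with $f^i$ replaced by $f^*$. That output is independent of $f^i$, so $f^i$ is bad for it with probability at most $8q$, by Lemma 4.3(a).

The replacement changes at most $4r\le4/\varepsilon$ records. Applying group privacy for each fixed value of the draws, and then averaging, gives

$$\Pr[f^i\text{ is bad}]\le8e^4q+4e^4\delta/\varepsilon\le\eta/10.$$

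By Markov's inequality, with probability at least $0.9$, at most an $\eta$ fraction of the draws are bad. If $\hat\theta$ is also hard-stationary, Lemma 4.2 shows that the vertex whose vector is nearest to $v$ is the defect of $f^*$. By Lemma 4.3(b), this happens with probability at most $0.1$.

The algorithm therefore succeeds with probability at most $0.2$ on the random dataset, and hence on some fixed dataset. ∎

### D.2 Proof of Theorem 5.2

**(a)** Let $\theta_0$ be within $\alpha$ of the given point, with a maximizer $\lambda_0$ of $\mathcal L(\theta_0,\cdot)$ such that $\|\nabla_\theta\mathcal L(\theta_0,\lambda_0)\|\le\alpha$. The soft residual of this pair is $0$. By (R1), its hard residual is at most $2\zeta$.

For the second claim, let $\theta(\lambda)$ minimize the strongly convex function $\mathcal L(\cdot,\lambda)+2\|\cdot-\theta_0\|^2$. It is continuous in $\lambda$. Brouwer's theorem, applied to $\lambda\mapsto\Pi_\Lambda(\lambda+\tilde\Gamma(\theta(\lambda))-\gamma)$, gives $\lambda$ and $\theta=\theta(\lambda)$ with $\mathrm{res}(\lambda,\tilde\Gamma(\theta)-\gamma)=0$.

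The hard residual of this pair is at most $100/n$, and its soft residual is at most $4\zeta$. With $r=\|\theta-\theta_0\|$,

$$\mathcal L(\theta,\lambda)+2r^2\le\mathcal L(\theta_0,\lambda)\le\mathcal L(\theta_0,\lambda_0)\le\mathcal L(\theta,\lambda_0)+\alpha r+r^2\le\mathcal L(\theta,\lambda)+4\zeta+\alpha r+r^2.$$

Thus $r\le\alpha+2\sqrt\zeta$. The claim follows, because $\|\nabla_\theta\mathcal L(\theta,\lambda)\|=4r$ and $\theta$ is within $\alpha+r$ of the given point.

**(b)** Let $\mathbb B$ be the unit ball. By Brouwer's theorem, the map

$$(\theta,\lambda)\mapsto\big(\Pi_{\mathbb B}(\theta-\nabla_\theta\mathcal L),\ \Pi_\Lambda(\lambda+\tilde\Gamma(\theta)-\gamma)\big)$$

has a fixed point. If its gradient were nonzero, then $\|\theta\|=1$ and the gradient would be a negative multiple of $\theta$, contradicting (R3). Its hard residual is at most $100/n$ by (R2).

**(c)** Let $\beta=\min\{1,d/(n\varepsilon)\}$, and take a $\beta$-net of $\mathbb B\times\Lambda$ of size $O(1/\beta)^{d+2}$. Score a pair by the larger of its gradient norm and its hard residual. This score changes by at most $2/n$ between neighbors. By (R2) and smoothness, a net point next to the fixed point from (b) has score $O(\beta)$. The exponential mechanism gives the stated bound. ∎

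### D.3 Proof of Theorem 5.3

Take left vertices $0,\dots,V$ and right vertices $0',\dots,V'$, with $V=e^{\Omega(d)}$ and fixed vectors. Draw a uniformly random ordering $a_0,\dots,a_V$ of $\{0,\dots,V\}$ with $a_0=0$, the source. Join $a_i$ to $a_i'$ with color $0$ and flow $1$. Join $a_i'$ to $a_{i+1}$ with color $1$ and flow $-1$. The only defect is $a_V'$. Use the histogram variant with $s_0$ copies of this flow.

A query at $\rho(t,z,v)$ depends only on terms whose centers are within $0.1$ of $v$. If such a term exists, then $\|v\|\le1.1$. The term is determined by the edges at a vertex $a$ with

$$\langle v,u_a\rangle\ge0.5-0.005-0.1>\tfrac13.$$

If $k$ vertices have $\langle v,u_a\rangle>\frac13$, then summing gives $k/3\le1.1\sqrt{k+k^2/100}$, so $k\le12$. Each query can thus be answered by looking up the predecessor and successor of at most $12$ indices. Treat the output as one more query. By Lemma 4.2, a query at a hard-stationary point looks up $a_V$.

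After $i$ lookups that miss $a_V$, the known links split the indices into at least $V+1-2i$ runs. All orders of these runs that start with the run of $0$ are equally likely. So the next lookup hits $a_V$ with probability at most $1/(V-2i)$. The first $V/12$ lookups therefore hit it with probability at most $0.1$. For small $c$ we have $12(e^{cd}+1)\le V/12$, and averaging over the ordering gives the dataset. ∎

### D.4 Proof of Remark 1

Browder (1960) shows that, for a continuous map $H:\mathbb B\times[0,1]\to\mathbb B$, the set $\{(\theta,\lambda):H(\theta,\lambda)=\theta\}$ has a connected subset meeting both $\lambda=0$ and $\lambda=1$. Take $H=\Pi_{\mathbb B}(\theta-\nabla_\theta\mathcal L)$, which is public. By (R3), the gradient vanishes on this subset. By a packing bound, the subset contains a chain of $O(n)^{d+1}$ points from $\lambda=0$ to $\lambda=1$, with consecutive points $O(1/n)$ apart.

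Evaluate $\Gamma^{\rm hard}-\gamma$ with Gaussian noise. Return the first point of the chain if its noisy value is nonpositive, or the last point if its noisy value is nonnegative. Otherwise, bisect to find consecutive points whose noisy values change sign, and return either one.

This uses $O(d\log n)$ evaluations of sensitivity $1/n$. By composition of Gaussian mechanisms, it is $(\varepsilon,\delta)$-DP with errors $\tilde O(\sqrt d/(n\varepsilon))$ with high probability. By (R2), the returned point has a residual of the same order. ∎
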